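\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bft}{\boldsymbol{t}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\btau}{\boldsymbol{\tau}}

\title{Recovering a Container Before the File:\\ Unequal Recovery Times in DNA-based Distributed Storage}
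\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a DNA-based distributed storage system, a file is spread over $M$ containers of $n$ strands each, and a failed container is rebuilt from uniformly random, error-free reads of the others. We ask when selected containers can be rebuilt before the file can be decoded, for fixed $M$ and $n\to\infty$.

For MDS array codes of redundancy $r\ge2$, we determine up to $o(n)$ the least expected recovery time that $s$ containers can share. It is below the decoding time exactly when $s<M-r$. In that case, coming within $\eta n$ of it raises the best possible time for the other containers to $\frac nr\ln\frac1\eta+O(n)$, for small fixed $\eta$. For codes of any rate that must tolerate one or two failures, we find the exact tradeoff between the rate and the recovery times of a fast and a slow class of containers. The lower bounds hold for nonlinear codes over any alphabet. The tradeoff is attained by vector-linear codes built from multivariate polynomials, and parts of it cannot be attained by scalar-linear codes over any field.
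\end{abstract}

\tableofcontents

\section{Introduction}

Synthetic DNA is dense and long-lived, which makes it attractive for archives \cite{CGK12}. Its unusual feature, from the viewpoint of coding, is that the reader cannot choose what to read. A sequencer returns random strands from a container, and the cost of a task is the number of reads needed to complete it \cite{BSGY25}.

In classical distributed storage, a failed node can be repaired by downloading much less than the whole file \cite{DGW10}. For MDS array codes, the mechanism behind this saving is \emph{interference alignment}: the helpers send carefully chosen symbols in which the unwanted data occupy few dimensions \cite{WD09,SR10,SRKR10}. It is not clear that any saving survives when the symbols are chosen by chance.

Levy, Con, Yaakobi, and Kiah \cite{LCYK26} introduced this random-read repair problem, with $M$ containers of $n$ strands each. They proved that a scalar MDS code of redundancy $r$, applied row by row, has expected recovery time $\frac nr\ln n+O(n)$. They also gave a bound of order $n\ln n$ for each container of an array code with a fixed block size. With it, they showed that a regenerating code with $M=4$ and $r=2$ improves the linear term for its first container. They left open how small the recovery time can be.

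There is a simple benchmark. Use one Reed--Solomon code of length $nM$ and dimension $n(M-r)$, and repair by decoding the file. After $\tau n$ reads, about a fraction $1-e^{-\tau}$ of a container has been seen. Decoding from $M-1$ containers therefore takes time $\theta^*n+o(n)$, where
\begin{equation}\label{eq:benchmark}
\theta^*\triangleq\ln\frac{M-1}{r-1}\qquad(r\ge2).
\end{equation}
MDS codes are optimal for decoding a whole file; see \cite{BSGY25} for one container, and Kong, Elishco, Wang, and Duman \cite[Theorem II.6]{KEWD26} for several. The analogue of a regenerating gain is thus a recovery time below $\theta^*n$. We know of no earlier MDS array code that achieves this for even one container.

In this paper we show that such a gain exists, and we determine how many containers can enjoy it, how large it can be, and what it costs the other containers. The idea is visible for $M=4$ and $r=2$. Split the file into $\boldsymbol a,\boldsymbol b\in\F_q^n$. Store $\boldsymbol a$ in container $1$ and $\boldsymbol b+G_j\boldsymbol a$ in container $j\in\{2,3,4\}$, where the $G_j$ are random matrices. A row that has been read in $N\ge1$ of the last three containers gives $N-1$ equations in $\boldsymbol a$ alone. When a fraction $p$ of the strands has been seen, there are about $(3p-1+(1-p)^3)n$ such equations. This number reaches $n$ at $p\approx0.653$, whereas decoding needs $p=2/3$.

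Such alignment within rows turns out to be optimal when the other containers may be arbitrarily slow. When they also have a deadline, it is in general not optimal, and neither is any other scalar-linear code. Our codes for that case divide each strand into many parts, using a polynomial with one variable for each slow container and one further variable.

Several of our tools come from earlier work. Adding functions of one part of the data to a code for another part is the idea of piggybacking \cite{RSR17}. Storing slices of a matrix or tensor is familiar from product-matrix codes and their generalizations \cite{RSK11,DW20}. Our lower bounds use the concavity of multilinear extensions of submodular functions in nonnegative directions \cite{CCPV11}. For scalar-linear codes we use a stronger concavity theorem, which Dughmi, Roughgarden, and Yan \cite{DRY11} proved for the design of auctions.

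\subsection{Distributed DNA Storage and Recovery Time Profiles}

We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The vectors $\one$, $\one_I$, and $\bfe_j$ are the all-ones vector, the indicator vector of $I$, and the $j$-th unit vector. The model is that of \cite{LCYK26}, with a parameter added for the number of tolerated failures.

\begin{definition}[DNA-DSS]
An $(n,M,k,|\Sigma|)$ \emph{DNA-based distributed storage system (DNA-DSS)} is an injective map $\mathcal E:\Sigma^k\to\Sigma^{n\times M}$, with $2\le|\Sigma|<\infty$, such that any $M-1$ columns determine the codeword. Columns are called \emph{containers} and entries are called \emph{strands}. For $1\le f<M$, the system is \emph{$f$-tolerant} if any $M-f$ columns determine the codeword. It is \emph{MDS with redundancy $r$} if it is $r$-tolerant and $k=n(M-r)$. It is \emph{vector-linear} if $\Sigma=\F_q^\ell$ and $\mathcal E$ is $\F_q$-linear, and \emph{scalar-linear} if in addition $\ell=1$.
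\end{definition}

A scalar-linear encoder may mix all $n$ rows, so this class contains all linear array codes with one field element per strand.

\begin{definition}[Recovery time]
A set of positions $S\subseteq[n]\times[M]$ \emph{recovers} container $j$ if any two codewords that agree on $S$ also agree on column $j$. When container $j$ fails, each round reads one uniformly random position from each other container, independently of all other reads. Let $S_j^{(t)}$ be the set of positions read in $t$ rounds. The \emph{recovery time} $T_j$ is the least $t$ for which $S_j^{(t)}$ recovers container $j$.
\end{definition}

\begin{definition}[Achievable profile]\label{def:ach}
Let $R>0$ and $\btau\in(0,\infty]^M$. The pair $(R,\btau)$ is \emph{$f$-achievable} if, for every $\delta>0$ and all sufficiently large $n$, there is an $f$-tolerant DNA-DSS with $k=\lfloor Rn\rfloor$ and
\[
\E[T_j]\le(\tau_j+\delta)n\qquad\text{for all }j\in[M].
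\]
We call $R$ the \emph{rate} and put $p_j\triangleq1-e^{-\tau_j}$.
\end{definition}

The rate is the file size measured in containers, and $\tau_j=\infty$ places no requirement on $T_j$. If $(R,\btau+\delta\one)$ is achievable for every $\delta>0$, then so is $(R,\btau)$. The definition lets the alphabet grow with $n$, and our lower bounds allow this. In our constructions the alphabet may depend on $\delta$, but not on $n$.

\section{Our Results}

Throughout, $M$ is fixed and $n\to\infty$. Except in Theorem~\ref{thm:three}, we divide the containers into two classes. Containers $1,\dots,s$ are \emph{fast}, where $1\le s<M$, and have a finite target $\tau_j=\tau$. The other containers are \emph{slow} and have a target $\tau_j=\sigma\in[\tau,\infty]$. We write $(R;\tau,\sigma)$ for the pair $(R,\btau)$ and set
\[
m\triangleq M-s,\qquad p\triangleq1-e^{-\tau},\qquad P\triangleq1-e^{-\sigma}.
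\]

\subsection{The \emph{MDS} Code Case}

Our first theorem gives the best recovery time that $s$ containers of an MDS system can share, and the cost of approaching it.

\begin{restatable}{theorem}{ThmMDS}\label{thm:mds}
Let $2\le r<M$ and $1\le s\le M-r$. Let $\varepsilon_s$ be the unique solution in $(0,1)$ of
\[
\E\big[(r-\Bin(M-s,\varepsilon))_+\big]=1+(s-1)\varepsilon,
\]
and let $\theta_s=\ln(1/\varepsilon_s)$.
\begin{enumerate}
\item $(M-r;\tau,\infty)$ is $r$-achievable if and only if $\tau\ge\theta_s$. Moreover, $\theta_1<\dots<\theta_{M-r}=\theta^*$.
\item If $s<M-r$, then the least $\sigma$ for which $(M-r;\theta_s+\eta,\sigma)$ is $r$-achievable equals
\[
\frac1r\ln\frac1\eta+O(1)\qquad\text{as }\eta\downarrow0.
\]
\end{enumerate}
\end{restatable}

Thus $M-r-1$ containers can beat the benchmark \eqref{eq:benchmark} together, but $M-r$ cannot. The codes for this theorem can be taken scalar-linear over any field with more than $2^{M+1}$ elements.

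\begin{example}
For $M=4$ and $r=2$, the regenerating code in \cite[Example 1]{LCYK26} gives $\E[T_1]\le\frac n2\ln n+\frac n2+o(n)$. For $s=1$, our equation is $\varepsilon^3-3\varepsilon+1=0$, so $\varepsilon_1=2\cos(4\pi/9)$. The optimal value of $\E[T_1]/n$ tends to $\theta_1\approx1.058$, while $\theta^*=\ln3\approx1.099$. For $M=14$ and $r=4$, we get $\theta_1\approx1.35$ and $\theta^*\approx1.47$.
\end{example}

\subsection{The \emph{General} Code Case}

Decoding the file gives every container the time $\tau$ at rate $\min\{M-f,(M-1)p\}$. The next theorem measures how much is gained by relaxing the slow containers to $\sigma$.

\begin{restatable}{theorem}{ThmTwo}\label{thm:two}
Let $A=\min\{(m-1)P,\,(m-f)_+\}$ and $B\sim\Bin(m,p/P)$. Then $(R;\tau,\sigma)$ is $f$-achievable by vector-linear codes whenever
\[
R\le\min\Big\{M-f,\ (M-1)p+\E\big[(A-PB)_+\big]\Big\}.
\]
This condition is also necessary, for arbitrary codes, if $f\le2$, or $\sigma=\infty$, or $(m-1)P\le m-f$.
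\end{restatable}

Every DNA-DSS is $1$-tolerant, and $\E[(m-1-B)_+]=m-1-mp/P+(p/P)^m$. Hence the case $f=1$ settles the two-class problem in the unrestricted model of \cite{LCYK26}.

\begin{corollary}\label{cor:one}
$(R;\tau,\sigma)$ is $1$-achievable if and only if
\[
R\le(s-1)p+(m-1)P+\frac{p^m}{P^{m-1}}.
\]
\end{corollary}

The first two terms are the rate obtained by coding the two classes separately, so the last term is exactly the value of coding them together. Taking $f=2$ and $R=M-2$ in Theorem~\ref{thm:two} gives the entire tradeoff between $\tau$ and $\sigma$ for MDS systems of redundancy two.

\medskip\noindent{\bf All profiles for three containers.} For $M=3$ and $f=1$ we can treat three different targets. The proof is a short version of the proof of Theorem~\ref{thm:two}, and we give it first, in Section~\ref{sec:warm}.

\begin{restatable}{theorem}{ThmThree}\label{thm:three}
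Let $M=3$ and $0<\tau_1\le\tau_2\le\tau_3\le\infty$, with $\tau_1<\infty$. Then $(R,\btau)$ is $1$-achievable if and only if
\[
R\le2p_1+\frac{(p_2-p_1)(p_3-p_1)}{p_3}.
\]
\end{restatable}

\begin{remark}
For $3\le f<m$ and $\frac{m-f}{m-1}<P<1$, we do not determine the exact two-class tradeoff. We also do not determine the set of all achievable profiles for $M\ge4$.
\end{remark}

\subsection{The \emph{Scalar-Linear} Code Case}

The codes of Theorem~\ref{thm:two} divide each strand into several field elements. This is necessary for linear codes, even when the field is arbitrarily large and all $n$ rows are encoded jointly.

\begin{restatable}{theorem}{ThmScalar}\label{thm:scalar}
Suppose that $m>f$, $\sigma<\infty$, and $(M-1)p<M-f$.
\begin{enumerate}
\item $(R;\tau,\sigma)$ is $f$-achievable for some $R>(M-1)p$ if and only if $\sigma>\tau$. With scalar-linear codes, this holds if and only if $\sigma>\frac m{m-1}\tau$.
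\item If $m=2$ and $f=1$, then $(R;\tau,\sigma)$ is achievable by scalar-linear codes if and only if
\[
R\le(M-1)p+(e^{-2\tau}-e^{-\sigma})_+.
\]
\end{enumerate}
\end{restatable}

\begin{example}
Take $M=3$, $f=1$, and $\btau=(\ln2,\ln4,\ln4)$. The optimal rate is $13/12$ by Corollary~\ref{cor:one}, whereas the optimal rate of scalar-linear codes is $1$.
\end{example}

\section{Preliminaries}

For $\bfx\in[0,1]^M$, let $S_{\bfx}$ be the random set that contains each position of column $i$ independently with probability $x_i$. We use the same notation for arrays of other sizes. A function of a set of positions is \emph{$1$-Lipschitz} if adding one position changes it by at most $1$.

\begin{lemma}\label{lem:sample}
Fix $\tau\in(0,\infty)$ and $j\in[M]$. Let $t=\lceil\tau n\rceil$ and $\bfx=(1-e^{-\tau})(\one-\bfe_j)$. Every $1$-Lipschitz function $\varphi$ satisfies
\[
\Var\big(\varphi(S_j^{(t)})\big)\le2Mt,\qquad\big|\E[\varphi(S_j^{(t)})]-\E[\varphi(S_{\bfx})]\big|\le M(\sqrt{\tau n}+1).
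\]
\end{lemma}

\begin{proof}
By the Efron--Stein inequality \cite[Theorem 3.1]{BLM13}, a function of $N$ independent variables, each of which can change its value by at most $c$, has variance at most $Nc^2/2$. Here $N=(M-1)t$ and we may take $c=2$.

For the second bound, stop reading each surviving container after an independent Poisson number of reads with mean $\tau n$. The resulting set is distributed as $S_{\bfx}$. In each container, the number of reads differs from $t$ by at most $\sqrt{\tau n}+1$ in expectation.
\end{proof}

The next lemma is the case of representable matroids in \cite[Claims 4.5 and 4.6]{DRY11}. We recall the argument.

\begin{lemma}[\cite{DRY11}]\label{lem:dry}
Let $(v_e)_{e\in E}$ be a finite family of vectors, and let $\rk(S)$ be the rank of $(v_e)_{e\in S}$. If $S$ contains each $e$ independently with probability $1-\exp(-t_e)$, then $\E[\rk(S)]$ is a concave function of $\bft\in[0,\infty)^E$.
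\end{lemma}

\begin{proof}
For any set function $\varphi$, we have $\frac{\partial}{\partial t_e}\E[\varphi(S)]=\E[\varphi(S\cup\{e\})-\varphi(S)]$. Hence the Hessian of $\E[\rk(S)]$ is the expectation of the matrix with entries
\[
\rk(S\cup\{e,e'\})-\rk(S\cup\{e\})-\rk(S\cup\{e'\})+\rk(S).
\]
This entry is $-1$ if $v_e$ and $v_{e'}$ are nonzero and proportional modulo the span of the vectors in $S$, and is $0$ otherwise. The matrix is therefore the negative of a direct sum of all-ones and zero blocks, so it is negative semidefinite.
\end{proof}

\subsection{The Remaining Uncertainty}

All our lower bounds are derived from one function, which records how much of the file is still unknown after a random sample.

\begin{proposition}\label{prop:h}
If $(R,\btau)$ is $f$-achievable, then there is a function $h:[0,1]^M\to[0,\infty)$ with the following properties.
\begin{itemize}
\item[(H1)] $0\le h(\bfx)-h(\bfx+\delta\bfe_i)\le\delta$ for $0\le\delta\le1-x_i$.
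\item[(H2)] $h$ is convex in each variable separately.
\item[(H3)] $h(\boldsymbol0)=R$, and $h(\one_I)=0$ whenever $|I|\ge M-f$.
\item[(H4)] If $x_i\ge p_j$ for all $i\ne j$, then $h(\bfx)$ does not depend on $x_j$.
\item[(H5)] If the codes are scalar-linear, then $h(1-e^{-t_1},\dots,1-e^{-t_M})$ is convex in $\bft\in[0,\infty)^M$.
\end{itemize}
\end{proposition}

\begin{proof}
We use only that there is a sequence of $f$-tolerant systems with $n\to\infty$, $k/n\to R$, and $\limsup\E[T_j]/n\le\tau_j$ for all $j$. Let $X$ be a uniformly random codeword, let $X_S$ be its restriction to $S$, and take entropies in base $|\Sigma|$. Define
\[
U(S)\triangleq H(X\mid X_S)=k-H(X_S),\qquad h_n(\bfx)\triangleq\frac1n\E[U(S_{\bfx})].
\]
Adding a position lowers $U$ by an amount in $[0,1]$. By submodularity of entropy, this amount does not increase as $S$ grows. So $\E[U(S)]$, as a function of the $nM$ individual inclusion probabilities, is affine in each of them, has first derivatives in $[-1,0]$, and has nonnegative mixed second derivatives. By the chain rule, $h_n$ satisfies (H1) and (H2). Also $h_n(\boldsymbol0)=k/n$, and $h_n(\one_I)=0$ for $|I|\ge M-f$. For a scalar-linear code, $H(X_S)$ is the rank of the corresponding columns of a generator matrix, so $h_n$ satisfies (H5) by Lemma~\ref{lem:dry}.

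By the Arzel\`a--Ascoli theorem, a subsequence of $(h_n)$ converges uniformly. Its limit $h$ satisfies (H1)--(H3) and (H5).

It remains to prove (H4). If $\tau_j=\infty$, it follows from (H3) and (H1). Otherwise, fix a finite $\tau'>\tau_j$ and put $t=\lceil\tau'n\rceil$. By Markov's inequality, $\Pr[T_j\le t]\ge c$ for some constant $c>0$ and all large $n$. Let $X^{(j)}$ denote column $j$. The function $\varphi(S)=H(X^{(j)}\mid X_S)$ is nonincreasing and $1$-Lipschitz, and it vanishes on sets that recover container $j$. Therefore
\[
c\cdot\E[\varphi(S_j^{(t)})]^2\le\Var\big(\varphi(S_j^{(t)})\big).
\]
Both parts of Lemma~\ref{lem:sample} now give $\E[\varphi(S_{\bfx})]=O(\sqrt n)$ whenever $x_j=0$ and all other coordinates are at least $1-e^{-\tau'}$. For such $\bfx$,
\[
h_n(\bfx)-h_n(\bfx+\bfe_j)=\frac1n\E[\varphi(S_{\bfx})]\longrightarrow0.
\]
Since $h$ is monotone and continuous, letting $\tau'\downarrow\tau_j$ proves (H4).
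\end{proof}

Suppose now that $\tau_1=\dots=\tau_s=\tau$. Let $J\triangleq\{s+1,\dots,M\}$, and for $\bfy\in[0,1]^J$ put
\[
g(\bfy)\triangleq h(1,\dots,1,\bfy).
\]
By (H1) and (H3), we have $R\le M-f$ and $R\le(M-1)p+h(0,p,\dots,p)$. By (H4), raising the first $s$ coordinates of $(0,p,\dots,p)$ to $1$, one after another, does not change $h$. Thus
\begin{equation}\label{eq:reduce}
R\le M-f\qquad\text{and}\qquad R\le(M-1)p+g(p\one).
\end{equation}
We shall bound $g$ by applying Jensen's inequality to one coordinate at a time. By (H2), every random vector $Y\in[0,1]^J$ with independent coordinates satisfies
\begin{equation}\label{eq:jensen}
g(\E[Y])\le\E[g(Y)].
\end{equation}

\subsection{From Seeds to Storage Systems}

Inequality \eqref{eq:reduce} tells us what to construct. The codewords that vanish on the fast containers should be hard to distinguish at time $\tau n$, yet easy to distinguish by the deadlines of the slow containers. It suffices to design such a subcode on a bounded number of rows.

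\begin{definition}[Seed]
A \emph{seed} is an $\F_q$-linear space $\calA$ of $b\times m$ arrays over $\F_q^\ell$, with $q>2^{M+1}$ and columns indexed by $J$, in which every nonzero array has more than $f$ nonzero columns. Let $\calA(S)$ be the subspace of arrays that vanish on $S$, and define
\[
\nu(\bfy)\triangleq\frac1{\ell b}\E\big[\dim\calA(S_{\bfy})\big],\qquad\bfy\in[0,1]^J.
\]
\end{definition}

\begin{proposition}\label{prop:seed}
Let $\btau$ be finite, with $\tau_1=\dots=\tau_s=\tau$. Let $\calA$ be a seed and put $\lambda\triangleq\max_{j\in J}\nu(p_j(\one-\bfe_j))$. Suppose that
\[
R\le M-f,\qquad R<(M-1)\min_{j\in J}p_j,\qquad R<(M-1)p+\nu(p\one)-\lambda.
\]
Then, for all large $n$, there is an $f$-tolerant vector-linear DNA-DSS over $\F_q^\ell$ with $k=\lfloor Rn\rfloor$ and $\E[T_j]\le\tau_jn+O(\ln n)$ for every $j\in[M]$.
\end{proposition}

\begin{proof}
Choose $\gamma>0$ such that both strict inequalities hold with $R+3\gamma$ in place of $R$. Let $\calA_n$ be the space of $n\times M$ arrays that have $\lfloor n/b\rfloor$ arbitrary members of $\calA$ stacked in the columns $J$, and zeros elsewhere. Put $D=\dim\calA_n$, $N(S)=\dim\calA_n(S)$, $K=\ell\lfloor Rn\rfloor$, and
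\[
a=\min\big\{K,\ (D-\lceil(\lambda+\gamma)\ell n\rceil)_+\big\}.
\]
Draw $c_1,\dots,c_a$ uniformly from $\calA_n$, and $c_{a+1},\dots,c_K$ uniformly from all $n\times M$ arrays over $\F_q^\ell$, all independently. Encode $v\in\F_q^K$ as $\sum_iv_ic_i$.

For a fixed set $S$, consider two events. The event $E_1(S)$ says that the restrictions of $c_1,\dots,c_a$ to $S$ are linearly independent. The event $E_2(S)$ says that the restrictions of $c_{a+1},\dots,c_K$ are linearly independent modulo the span of the first $a$ restrictions. Under $E_2(S)$, every codeword that vanishes on $S$ lies in $\calA_n$, so $S$ recovers every fast container. Under both events, $S$ determines $v$.

In a space of dimension $d'$, any $d$ independent uniform vectors are linearly dependent with probability at most $\sum_{i=0}^{d-1}q^{i-d'}\le q^{d-d'}/(q-1)$. The restriction of $\calA_n$ to $S$ has dimension $D-N(S)$. Hence
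\begin{equation}\label{eq:fail}
\Pr[E_1(S)\text{ fails}]\le\frac{q^{\,a-D+N(S)}}{q-1},\qquad
\Pr[E_2(S)\text{ fails}]\le\frac{q^{\,K-a-\ell|S|+\min\{a,\,D-N(S)\}}}{q-1}.
\end{equation}

\emph{Tolerance.} If $S$ consists of $M-f$ whole columns, then $N(S)=0$ and $\ell|S|\ge K$. Both exponents in \eqref{eq:fail} are then nonpositive. There are at most $2^{M-1}$ such sets, so the encoder is injective and $f$-tolerant with probability at least $1-2^M/(q-1)\ge1/2$.

\emph{Typical samples.} Let $t_j=\lceil\tau_jn\rceil$ and $S=S_j^{(t_j)}$. The functions $|S|$ and $N(S)/\ell$ are $1$-Lipschitz and do not depend on the $c_i$. By Lemma~\ref{lem:sample} and Chebyshev's inequality, with probability $1-O(1/n)$ we have $|S|\ge((M-1)p_j-\gamma/2)n$ and
\[
N(S)\ge(\nu(p\one)-\gamma/2)\ell n\quad\text{if }j\le s,\qquad N(S)\le(\lambda+\gamma/2)\ell n\quad\text{if }j\in J.
\]
Fix a set $S$ with these properties.

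\emph{Fast containers.} If $a=K$, then $E_2(S)$ holds trivially. Otherwise $a\ge D-(\lambda+\gamma)\ell n-1$, and the second exponent in \eqref{eq:fail} is at most
\[
\big(R+\lambda+2\gamma-(M-1)p-\nu(p\one)\big)\ell n+1\le-\gamma\ell n+1.
\]

\emph{Slow containers.} If $a=0$, then $E_1(S)$ holds trivially. Otherwise $a\le D-(\lambda+\gamma)\ell n$, and the first exponent is at most $-\gamma\ell n/2$. In both cases the second exponent is at most $K-\ell|S|\le-\gamma\ell n$.

It follows that the average of $\sum_j\Pr[T_j>t_j]$ over the random encoder is $O(1/n)$. By Markov's inequality, the sum is at most three times its average with probability at least $2/3$. So some $f$-tolerant encoder has $\Pr[T_j>t_j]=O(1/n)$ for all $j$. For this encoder, if $T_j>t_j$, then recovery occurs at the latest when the subsequent reads have covered all surviving strands. By the coupon collector bound, this takes at most $Mn(1+\ln n)$ further rounds in expectation. Therefore $\E[T_j]\le t_j+O(\ln n)$.
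\end{proof}

Applying Proposition~\ref{prop:seed} to the zero seed with $\ell=1$, and to times slightly larger than $\tau$, gives the benchmark.

\begin{corollary}\label{cor:zero}
If $R\le\min\{M-f,(M-1)p\}$, then $(R,\tau\one)$ is $f$-achievable by scalar-linear codes.
\end{corollary}

\section{Warmup: Proof of Theorem~\ref{thm:three}}\label{sec:warm}

In this section $M=3$, $s=f=1$, and $J=\{2,3\}$. We bound $g(p_1,p_1)$ in Claim~\ref{clm:three-upper} and construct seeds that approach the bound in Claim~\ref{clm:three-seed}.

\begin{claim}\label{clm:three-upper}
If $(R,\btau)$ is $1$-achievable, then $g(p_1,p_1)\le(p_2-p_1)(p_3-p_1)/p_3$.
\end{claim}

\begin{proof}
By (H4), (H3), and monotonicity, $g(0,p_2)=h(1,1,p_2)=0$ and $g(p_3,0)=h(1,p_3,1)=0$. By (H1), $g(p_3,p_2)=0$ and $g(0,0)\le p_2$. Take independent $Y_2\in\{0,p_3\}$ and $Y_3\in\{0,p_2\}$, both of mean $p_1$. Then \eqref{eq:jensen} gives
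\[
g(p_1,p_1)\le\Big(1-\frac{p_1}{p_3}\Big)\Big(1-\frac{p_1}{p_2}\Big)p_2.\qedhere
\]
\end{proof}

\begin{claim}\label{clm:three-seed}
There is a sequence of seeds for which $\nu(y_2,y_3)\to(p_3-y_2)_+(p_2-y_3)_+/p_3$ for all $y_2,y_3\in[0,1]$.
\end{claim}

\begin{proof}
Let $\kappa_2=\lceil p_2b\rceil$ and $\ell=\kappa_3=\lceil p_3b\rceil$. Choose distinct $\beta_1,\dots,\beta_b$ in a sufficiently large field. Consider the polynomials $F(w_2,w_3)$ of degree less than $\kappa_3$ in $w_2$ and less than $\kappa_2$ in $w_3$. In row $l$, column $2$ holds the coefficients of $F(\beta_l,w_3)$, padded with zeros to length $\ell$, and column $3$ holds the coefficients of $F(w_2,\beta_l)$. Either column determines $F$, so these arrays form a seed.

The array vanishes on the rows $S_2$ of column $2$ and the rows $S_3$ of column $3$ exactly when $F$ is divisible by $\prod_{l\in S_2}(w_2-\beta_l)\prod_{l\in S_3}(w_3-\beta_l)$. Such polynomials form a space of dimension $(\kappa_3-|S_2|)_+(\kappa_2-|S_3|)_+$. Divide by $\ell b$ and let $b\to\infty$. The claim follows from the law of large numbers and bounded convergence.
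\end{proof}

\ThmThree*

\begin{proof}
Necessity follows from \eqref{eq:reduce} and Claim~\ref{clm:three-upper}. If $p_1=p_2$, sufficiency is Corollary~\ref{cor:zero}, so let $p_1<p_2$.

The right-hand side is continuous, and its derivative in $p_1$ is $(p_3-p_2+2p_1)/p_3>0$. Increasing $p_1$ by an arbitrarily small amount makes the inequality strict. We may then lower $p_2$ and $p_3$ slightly if they equal $1$. So it suffices to treat strict inequality with $p_1<p_2\le p_3<1$. In this case $R<p_1+p_2<2p_2<2$. The seeds of Claim~\ref{clm:three-seed} satisfy
\[
\lambda=\max\{\nu(0,p_2),\nu(p_3,0)\}\to0,\qquad\nu(p_1,p_1)\to\frac{(p_2-p_1)(p_3-p_1)}{p_3}.
\]
Hence Proposition~\ref{prop:seed} applies for large $b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}

As in the warmup, we bound $g$ at the corners of a box and interpolate by \eqref{eq:jensen}. We then need a seed for which this interpolation loses nothing. In such a seed, reading a fraction $y\le P$ of a column should act like reading a fraction $P$ with probability $y/P$, and nothing otherwise. In addition, whole columns must carry enough information to tolerate $f$ failures.

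For $0\le i\le m$, put
\[
\psi_i\triangleq\E\big[(m-f-\Bin(i,P))_+\big].
\]

\begin{claim}\label{clm:corners}
If $(R;\tau,\sigma)$ is $f$-achievable, then every $I\subseteq J$ satisfies
\[
g(P\one_I)\le\min\big\{(m-1-|I|)_+P,\ \psi_{|I|}\big\}.
\]
Consequently, with $B\sim\Bin(m,p/P)$,
\begin{equation}\label{eq:outer}
R\le(M-1)p+\E\big[\min\{(m-1-B)_+P,\ \psi_B\}\big].
\end{equation}
\end{claim}

\begin{proof}
Suppose that $|I|\ge m-1$. By (H4), we can raise the missing coordinate, if there is one, to $1$. We can then raise each of the other coordinates to $1$. Hence $g(P\one_I)=h(\one)=0$. For smaller $I$, enlarge $I$ to size $m-1$ and apply (H1). This proves the first bound.

By (H1) and (H3), $g(\one_{I'})\le(m-f-|I'|)_+$ for every $I'\subseteq J$. Let $I'$ contain each element of $I$ independently with probability $P$. Then \eqref{eq:jensen} gives the second bound.

Finally, apply \eqref{eq:jensen} with coordinates in $\{0,P\}$ of mean $p$, and substitute in \eqref{eq:reduce}.
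\end{proof}

We now define the seed. Let $\kappa=\lceil Pb\rceil$ and $d=\lfloor Ab\rfloor$, and index the rows by $\mathbb Z_b$. In a sufficiently large field, choose $mb$ distinct elements $\alpha_{i,l}$ and $b$ distinct elements $\beta_l$, for $i\in J$ and $l\in\mathbb Z_b$. Consider all polynomials $F(z,(w_i)_{i\in J})$ of degree less than $d$ in $z$ and less than $\kappa$ in each $w_i$. The entry in row $l$ and column $i$ lists the coefficients of the $\kappa$ polynomials
\begin{equation}\label{eq:strand}
F\big|_{z=\alpha_{i,l+c},\ w_i=\beta_l},\qquad c=0,1,\dots,\kappa-1.
\end{equation}
Each has $\kappa^{m-1}$ coefficients, so $\ell=\kappa^m$. Let $\calA$ be the space of the resulting arrays.

\begin{claim}\label{clm:is-seed}
The map from polynomials to arrays is injective, and $\calA$ is a seed.
\end{claim}

\begin{proof}
Suppose that column $i$ is zero, and fix $l'\in\mathbb Z_b$. The polynomial $F|_{z=\alpha_{i,l'}}$ vanishes identically at each of the $\kappa$ distinct values $w_i=\beta_{l'-c}$, so it is zero. If at most $f$ columns are nonzero, then $F$ therefore vanishes identically at $(m-f)_+b\ge d$ values of $z$. Hence $F=0$.
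\end{proof}

\begin{claim}\label{clm:dimension}
Let $S$ consist of the rows $S_i$ of each column $i\in J$, where $|S_i|\le\kappa$. Then
\[
\dim\calA(S)=\ell\cdot\E\Big[\Big(d-\kappa\sum_{i\in J}B_i\Big)_+\Big],
\]
where the $B_i$ are independent Bernoulli variables of means $|S_i|/\kappa$.
\end{claim}

\begin{proof}
Extend each $S_i$ to a set $S_i'$ of exactly $\kappa$ rows. For $\boldsymbol l=(l_i)_{i\in J}$ in the grid $\prod_iS_i'$, let $F_{\boldsymbol l}(z)$ be obtained from $F$ by setting $w_i=\beta_{l_i}$ for all $i$. By interpolation, $F\mapsto(F_{\boldsymbol l})_{\boldsymbol l}$ is a linear bijection onto the $\kappa^m$-tuples of univariate polynomials of degree less than $d$.

A polynomial in \eqref{eq:strand} is zero exactly when it vanishes on the grid of its remaining variables. So, for $l\in S_i$, the entry in row $l$ and column $i$ is zero exactly when $F_{\boldsymbol l}(\alpha_{i,l+c})=0$ for all $c$ and all $\boldsymbol l$ with $l_i=l$.

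The conditions defining $\calA(S)$ thus apply to each $F_{\boldsymbol l}$ separately. They prescribe $\kappa\cdot|\{i:l_i\in S_i\}|$ distinct roots of $F_{\boldsymbol l}$. Therefore
\[
\dim\calA(S)=\sum_{\boldsymbol l}\big(d-\kappa\cdot|\{i:l_i\in S_i\}|\big)_+.
\]
The grid has $\ell$ points. For a uniformly random point, the events $l_i\in S_i$ are independent and have probabilities $|S_i|/\kappa$.
\end{proof}

\begin{corollary}\label{cor:limit}
As $b\to\infty$, these seeds satisfy $\nu(p\one)\to\E[(A-PB)_+]$ and $\lambda\to0$.
\end{corollary}

\begin{proof}
Fix $\bfy\in[0,P]^J$, and discard positions from $S_{\bfy}$ until each column has at most $\kappa$. Since $y_ib\le\kappa$, the expected number of discarded positions is at most $m\sqrt b$. As $\dim\calA(S)/\ell$ is $1$-Lipschitz, this changes $\nu(\bfy)$ by $o(1)$. The remaining sets satisfy $|S_i|/\kappa\to y_i/P$ in probability. Claim~\ref{clm:dimension} and bounded convergence give
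\[
\nu(\bfy)\to\E\Big[\Big(A-P\sum_{i\in J}B_i\Big)_+\Big],
\]
where the $B_i$ are independent Bernoulli variables of means $y_i/P$. Taking $\bfy=p\one$ gives the first limit. For $\bfy=P(\one-\bfe_j)$, the limit is $(A-(m-1)P)_+=0$.
\end{proof}

\ThmTwo*

\begin{proof}
\emph{Sufficiency.} Since $\E[PB]=mp$, we have
\[
\Phi(p,P)\triangleq(M-1)p+\E[(A-PB)_+]=(s-1)p+\E[\max\{A,PB\}].
\]
This function is continuous. Since $A<mP$, it is strictly increasing in $p\in(0,P]$, and $\Phi(P,P)=(M-1)P$. The case $p=P$ is therefore Corollary~\ref{cor:zero}.

If $p<P$, increase $p$ by an arbitrarily small amount, and then lower $P$ slightly if it equals $1$. It thus suffices to treat $p<P<1$ and $R<\Phi(p,P)$. In this case $R<(M-1)P$ as well. By Claim~\ref{clm:is-seed} and Corollary~\ref{cor:limit}, Proposition~\ref{prop:seed} applies for large $b$.

\emph{Necessity.} By \eqref{eq:reduce} and \eqref{eq:outer}, it suffices to show that
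\[
\min\{(m-1-i)_+P,\ \psi_i\}\le(A-iP)_+\qquad\text{for }0\le i\le m.
\]
If $A=(m-1)P$, the first term equals the right-hand side. This covers the cases $f=1$, $m=1$, and $(m-1)P\le m-f$. If $\sigma=\infty$, then $P=1$ and $A=(m-f)_+$, so the second term equals the right-hand side. The remaining case is $f=2$ and $A=m-2$. Here $\psi_i=m-2-iP$ for $i\le m-2$, and the first term is zero for $i\ge m-1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:mds}}

In this section $f=r$, $R=M-r$, and $m\ge r\ge2$. For $Z\sim\Bin(m,1-p)$, define
\begin{equation}\label{eq:delta}
\Delta_s(p)\triangleq(M-1)p+\E[(Z-r)_+]-(M-r).
\end{equation}
Claim~\ref{clm:root} locates the zero of $\Delta_s$. Claims~\ref{clm:price-upper} and~\ref{clm:price-lower} then compare $\Delta_s(p)$ with $e^{-r\sigma}$.

\begin{claim}\label{clm:root}
The polynomial $\Delta_s$ has positive derivative on $(0,1)$ and exactly one zero there, namely $1-\varepsilon_s$. Moreover, $\theta_1<\dots<\theta_{M-r}=\theta^*$.
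\end{claim}

\begin{proof}
The identity $(Z-r)_+=Z-r+(r-Z)_+$ gives
\[
\Delta_s(p)=\E[(r-Z)_+]-1-(s-1)(1-p).
\]
Hence $\Delta_s(0)=-s$, $\Delta_s(1)=r-1$, and
\[
\Delta_s'(p)=m\Pr[\Bin(m-1,1-p)\le r-1]+s-1>0.
\]
For $0<p<1$, the term $\E[(Z-r)_+]$ in \eqref{eq:delta} is strictly increasing in $m\ge r$. So the zero of $\Delta_s$ is strictly increasing in $s$. For $m=r$ this term vanishes, and the zero is $(M-r)/(M-1)=1-e^{-\theta^*}$.
\end{proof}

For the next two claims, assume that $s<M-r$, and let $\tau=\theta_s+\eta$. By Claim~\ref{clm:root}, $\Delta_s(p)=\Theta(\eta)$ as $\eta\downarrow0$. We can write $\psi_{m-1}=\E[(W-r+1)_+]$ with $W\sim\Bin(m-1,e^{-\sigma})$. The quantity $(W-r+1)_+$ is at least $1$ when the first $r$ of the $m-1\ge r$ trials succeed, and it is always at most $\binom Wr$. Thus
\begin{equation}\label{eq:psi}
e^{-r\sigma}\le\psi_{m-1}\le\binom{m-1}re^{-r\sigma}.
\end{equation}

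\begin{claim}\label{clm:price-upper}
For small $\eta>0$, scalar-linear codes achieve $(M-r;\tau,\sigma)$ for some $\sigma=\frac1r\ln\frac1\eta+O(1)$.
\end{claim}

\begin{proof}
Take as the seed a Reed--Solomon code of length $m$ and dimension $m-r$, with $b=\ell=1$, over any field with $q>2^{M+1}$. Then $\nu(p\one)=\E[(Z-r)_+]$ and $\lambda=\psi_{m-1}$. Define $\sigma$ by
\[
\binom{m-1}re^{-r\sigma}=\frac{\Delta_s(p)}2.
\]
Then $\sigma=\frac1r\ln\frac1\eta+O(1)$. By \eqref{eq:psi}, $\lambda<\Delta_s(p)$, which is the third hypothesis of Proposition~\ref{prop:seed}. The first holds with equality. The second holds for small $\eta$, because $P\to1$ and $r\ge2$.
\end{proof}

\begin{claim}\label{clm:price-lower}
For small $\eta>0$, if $(M-r;\tau,\sigma)$ is $r$-achievable, then $\sigma\ge\frac1r\ln\frac1\eta-O(1)$.
\end{claim}

\begin{proof}
We may assume that $\sigma<\infty$. Then $(M-r;\sigma,\sigma)$ is also achievable, and \eqref{eq:outer} for this profile gives $M-r\le(M-1)P$. Hence $1-e^{-\theta^*}\le P\le1$. As $\eta\downarrow0$, we have $p\to1-e^{-\theta_s}<1-e^{-\theta^*}$. So $u=p/P$ stays bounded away from $0$ and $1$, uniformly in $\sigma$.

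Keeping each of the $B$ successes independently with probability $P$ produces a $\Bin(m,p)$ variable. Therefore $\E[\psi_B]=\E[(Z-r)_+]$. The minimum in \eqref{eq:outer} is at most $\psi_B$, and it is zero when $B=m-1$. It follows that
\[
M-r\le(M-1)p+\E[(Z-r)_+]-\Pr[B=m-1]\,\psi_{m-1}.
\]
By \eqref{eq:psi}, this gives $mu^{m-1}(1-u)e^{-r\sigma}\le\Delta_s(p)=O(\eta)$. Taking logarithms proves the claim.
\end{proof}

\ThmMDS*

\begin{proof}
Apply Theorem~\ref{thm:two} with $\sigma=\infty$. Then $P=1$, $A=m-r$, and $m-B$ is distributed as $Z$. So $(M-r;\tau,\infty)$ is $r$-achievable exactly when $\Delta_s(p)\ge0$. Part 1 now follows from Claim~\ref{clm:root}. Part 2 follows from Claims~\ref{clm:price-upper} and~\ref{clm:price-lower}.
\end{proof}

\section{Proof of Theorem~\ref{thm:scalar}}

For scalar-linear codes, (H5) lets us average over the failures of the different slow containers.

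\begin{claim}\label{clm:scalar}
Suppose that $m\ge2$, $\sigma<\infty$, and $(R;\tau,\sigma)$ is $f$-achievable by scalar-linear codes. If $\sigma\le\frac m{m-1}\tau$, then $g(p\one)=0$. If $m=2$, then $g(p,p)\le(e^{-2\tau}-e^{-\sigma})_+$.
\end{claim}

\begin{proof}
Let $G(\bft)=g((1-e^{-t_i})_{i\in J})$. Letting the first $s$ times in (H5) tend to infinity shows that $G$ is convex. By Claim~\ref{clm:corners}, $G$ vanishes at the $m$ points $\sigma(\one-\bfe_j)$. Being nonnegative, it also vanishes at their average $\frac{m-1}m\sigma\one$. Since $G$ is nonincreasing, the first assertion follows.

For $m=2$, we have $g(P,0)=g(0,P)=0$. By (H1), both $G(2\tau,0)$ and $G(0,2\tau)$ are at most $(P-1+e^{-2\tau})_+=(e^{-2\tau}-e^{-\sigma})_+$. By convexity, so is $G(\tau,\tau)$.
\end{proof}

\ThmScalar*

\begin{proof}
Consider arbitrary codes first. If $\sigma=\tau$, then \eqref{eq:outer} gives $R\le(M-1)p$. If $\sigma>\tau$, then $\Pr[B=0]>0$, and $A>0$ because $m>f$. So Theorem~\ref{thm:two} gives a rate above $(M-1)p$.

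For scalar-linear codes, necessity in both parts follows from Claim~\ref{clm:scalar} and \eqref{eq:reduce}. For sufficiency, use the repetition code of length $m$, with $b=\ell=1$. It is a seed because $m>f$, and it has $\nu(\bfy)=\prod_i(1-y_i)$. Hence
\[
\nu(p\one)-\lambda=e^{-m\tau}-e^{-(m-1)\sigma}.
\]
If $\sigma>\frac m{m-1}\tau$, this is positive and $P>p$. Proposition~\ref{prop:seed} then applies to every $R$ slightly above $(M-1)p$, which proves part 1.

In part 2, the case $\sigma\le2\tau$ is Corollary~\ref{cor:zero}. For $\sigma>2\tau$, the stated bound equals $(M-3)p+p^2+P$. This is strictly increasing in $p$, and it is less than $(M-1)P$ for $p<P$. So Proposition~\ref{prop:seed} applies to the repetition seed after an arbitrarily small increase of $\tau$.
\end{proof}

\end{document}
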